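# Limits of Stabilization of Distributed Systems under Denial-of-Service and Packet Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ subsystems that share a slotted channel under Denial-of-Service (DoS) of limited frequency and duration. With Round-robin, each attack can cost $N$ slots. We ask how far this factor can be lowered when sensors act deterministically, learn only the fate of their own packets, and collide if they transmit together. First, we construct a finite-memory event-triggered protocol that replaces $N$ by $O(\log N)$, provided that slots are short enough and an arbitrarily small fixed fraction of the stability margin is given up. For $N$ uncoupled unstable scalar plants under pulse attacks with arbitrary bursts, the exact limit for finite-memory protocols is the harmonic number $H_N$. Second, for the same plants, we allow unlimited memory and reveal the burst size $b$ to the designer. The logarithm of the optimal disturbance gain then has order $N+b\log N$ on one side of a critical curve of attack parameters, and order $Nb$ on the other. For DoS duty cycles up to $1/16$, this curve is exactly where the duty cycle and the number of attacks per slot add up to $1/e$.

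## I. Introduction

When many control loops share one channel, the end of a DoS attack does not end its effect. The subsystems that lost packets need the channel again, and none of them knows which others are in the same position. Waiting for a reserved turn is slow, while retransmitting at once causes collisions.

In [2], DoS is described by a duty cycle $1/T$ and an average dwell-time $\tau_D$. For a single sensor transmitting with period $\Delta$, the authors of [3] obtain the optimal condition $1/T+\Delta/\tau_D<1$. In [1], Feng, Tesi and De Persis treat $N$ interconnected subsystems under Round-robin and arrive at

$$\frac1T+\frac{\Delta_*}{\tau_D}<\frac{\omega_1}{\omega_1+\omega_2},\qquad \Delta_*=N\Delta, \tag{1}$$

where $\omega_1,\omega_2$ are Lyapunov rates. They obtain the same condition for a hybrid of event-triggering and Round-robin, and leave the effect of collisions open. Round-robin with output feedback is studied in [4].

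Collisions have a long history in distributed computing, surveyed in [5]. In [6], conflicts are resolved by a fixed table and acknowledgments, without jamming. In [7], deterministic protocols withstand a jammer limited in rate and burst, but every station hears the channel. The jamming-resistant protocols in [8], [9] are randomized. The fraction of slots in which an unknown set of stations has exactly one sender is studied in radio broadcasting [10] and in the unique coverage problem [11], [12]. There, the order $1/\log N$ and the slotted-ALOHA constant $1/e$ already appear. These works do not determine the resilience of deterministic sensors that receive only their own acknowledgments.

This paper makes two contributions for such sensors. Our lower bounds concern a benchmark of $N$ uncoupled unstable scalar plants. They therefore limit any guarantee meant to cover the whole class of plants in [1].

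First, we consider finite-memory protocols and, as in (1), attacks with arbitrary bursts. For coupled plants and short enough slots, we obtain a condition of the form (1) with $\Delta_*=O(\Delta\log N)$, up to a fixed factor arbitrarily close to one on the right-hand side. For the benchmark under pulse attacks, the exact condition is $H_N\Delta/\tau_D<1$.

Second, we consider all deterministic designs for the benchmark, including those tuned to a known burst size $b$. Round-robin with each turn repeated $O(b)$ times keeps outages within $O(Nb)$ slots whenever $1/T+\Delta/\tau_D<1$. We prove that this order is optimal above a critical curve, and that the optimal order drops to $N+b\log N$ below it. The curve is given by a variational formula, which for $T\ge16$ reduces to $1/T+\Delta/\tau_D=1/e$. The main tool for the lower bound extends a discrepancy argument of Harvey [13] from linear forms to functions with bounded differences.

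Section II sets up the model. Section III treats finite-memory protocols and Section IV arbitrary ones. Section V gives examples, and Section VI concludes.

### A. Notation

Let $N\ge2$, $[N]:=\{1,\dots,N\}$ and $H_N:=\sum_{s=1}^N1/s$. For an integer $L\ge1$, let $\theta_L(p):=1-(1-p)^L$. For a finite set of integers $Y$, define

$$|Y|_L:=|Y+\{0,\dots,L-1\}|=\sum_{y\in Y}\min\{L,g_y\}, \tag{2}$$

where $g_y$ is the gap from $y$ to the next element of $Y$, taken as infinite for the last element. This quantity is monotone and subadditive, and adding one element changes it by at most $L$. If each of $W$ consecutive integers belongs to $Y$ independently with probability $p$, then

$$\mathbb E|Y|_L\ge Wp\sum_{l=0}^{L-1}(1-p)^l=W\theta_L(p). \tag{3}$$

We use three standard facts.

- *McDiarmid's inequality* [14]. If $f$ is a function of independent variables and the $i$-th variable can change it by at most $\ell_i$, then each of $\Pr(f-\mathbb Ef\ge t)$ and $\Pr(f-\mathbb Ef\le -t)$ is at most $\exp(-2t^2/\sum_i\ell_i^2)$.
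- *Le Cam's inequality* [15]. The probabilities of any event under the binomial law with parameters $(s,p)$ and the Poisson law with mean $sp$ differ by at most $sp^2$.
- *The local lemma* [16]. Consider finitely many events, each determined by a subset of a family of independent variables. Suppose that weights $y(E)\in\,]0,1[$ satisfy $\Pr(E)\le y(E)\prod(1-y(E'))$, where the product runs over the other events sharing a variable with $E$. Then with positive probability no event occurs.

## II. Framework

### A. Distributed system over a collision channel

As in [1], but with a disturbance $w_i$, the subsystems and their controllers are

$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in N_i}A_{ij}x_j+w_i,\qquad u_i=K_{ii}\hat x_i+\sum_{j\in N_i}K_{ij}\hat x_j. \tag{4}$$

Here $N_i$ is the set of neighbors of $i$, and $\hat x_i$ is the last delivered sample of $x_i$. In stacked form, $\dot x=\Phi x+\Gamma(\hat x-x)+w$. We assume that $\Phi$ is Hurwitz, which is implied by the small-gain condition of [1]. Let $P$ solve $\Phi'P+P\Phi=-I$. The triggering condition of [1] is

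$$\|\hat x_i-x_i\|>\max\{\sigma_i\|x_i\|,c_i\},\qquad \sigma_i,c_i\ge0. \tag{5}$$

Transmissions take place in slots $k=0,1,\dots$, at the instants $k\Delta$. A packet of sensor $i$ is *delivered* if no other sensor transmits in that slot and the slot is not jammed. It then reaches the controllers of $i$ and its neighbors, and sensor $i$ receives an acknowledgment. The channel provides no other information to anyone.

The *benchmark* is the plant

$$\dot x_i=ax_i+u_i+w_i,\qquad x_i\in\mathbb R,\quad a>0,\quad i\in[N]. \tag{6}$$

A *design* for (6) consists of deterministic causal rules, which may depend on $i$ and on time. Sensor $i$ chooses when and what to send from the history of $x_i$ and its own acknowledgments. Controller $i$ computes a locally integrable $u_i$ from the packets delivered by sensor $i$.

A design has *finite memory* if two conditions hold. Each sensor decides when to transmit by a finite automaton whose inputs are its acknowledgments and the truth value of (5). Each $u_i$ stays bounded if no packet is ever delivered. This covers periodic timetables and bounded retry counters, combined with hold or predictor controllers.

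### B. Frequency and duration of DoS

A DoS sequence consists of disjoint intervals $\{h_n\}\cup[h_n,h_n+\tau_n[$, called *pulses* when $\tau_n=0$. Slot $k$ is *jammed* if $k\Delta$ lies in one of them. Let $n(\tau,t)$ count the $h_n$ in $[\tau,t[$, and let $|\Xi(\tau,t)|$ be the time under DoS within $[\tau,t]$. The following assumptions from [2] hold for all $t\ge\tau\ge0$.

**Assumption 1** (Frequency). $n(\tau,t)\le\eta+(t-\tau)/\tau_D$, where $\eta\ge0$ and $\tau_D>0$.

**Assumption 2** (Duration). $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$, where $\kappa\ge0$ and $1<T\le\infty$.

We write $d:=1/T$ and $\nu:=\Delta/\tau_D$. Every set $Y$ of jammed slots with instants in $[\tau,t[$ satisfies

$$|Y|_L\le|\Xi(\tau,t)|/\Delta+L\,(n(\tau,t)+1). \tag{7}$$

Indeed, at most $n(\tau,t)+1$ DoS intervals meet $[\tau,t[$. An intersection of length $\ell$ contains at most $\ell/\Delta+1$ consecutive slots, so it contributes at most $\ell/\Delta+L$.

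## III. Main result: from $N$ to the harmonic number

### A. A frame protocol

A *table* is a list of sets $X_0,\dots,X_{W-1}\subseteq[N]$. The *frame protocol* divides time into frames of $W$ slots. At the start of a frame, the sensors for which (5) holds are declared *pending*. A pending sensor $i$ transmits its current state in the $k$-th slot of the frame if $i\in X_k$. Once acknowledged, it is no longer pending and stays silent until the next frame. In the *time-triggered version*, every sensor is pending at the start of every frame. A frame *fails* if some sensor is still pending at its end.

We call slot $k$ *critical* for $S\subseteq[N]$ if $|X_k\cap S|=1$. These are the slots that an attacker has to jam in order to keep a pending set $S$ from making progress. The next lemma is elementary. Parts (a) and (b) are an exact form of the averaging over scales familiar from [10]–[12], and (c) is the peeling argument of erasure decoding.

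**Lemma 1.** Choose a size $s\in[N]$ with probability $1/(sH_N)$, and let $\mathcal R$ be a uniformly random subset of $[N]$ of that size.

(a) For every nonempty $X\subseteq[N]$, $\Pr(|\mathcal R\cap X|=1)=1/H_N$.

(b) For any list of $K$ sets, some nonempty $S$ has at most $K/H_N$ critical slots.

(c) For any list of $N-1$ sets, some nonempty $S$ has no critical slot.

*Proof.* Order $[N]$ at random and let $\mathcal R_s$ consist of the first $s$ elements. Then $\frac1s\Pr(|\mathcal R_s\cap X|=1)$ is the probability that the first element of $X$ has position $s$. These probabilities sum to one, which proves (a). Averaging over $S=\mathcal R$ gives (b).

For (c), start from $S=[N]$. As long as some listed set meets $S$ in exactly one element, delete that element from $S$. Each listed set causes at most one deletion, so $S$ remains nonempty. ∎

Say that sensor $i$ is *refreshed* when its packet is delivered, or when it finds (5) false at the start of a frame. Its *age* $\rho_i(t)$ is the time since its last refresh, or since time $0$ if there has been none. The following lemma uses a Lyapunov function with timers, in the manner of [17].

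**Lemma 2.** There are $h,\sigma,\omega_1,\omega_2>0$, depending only on upper bounds for $\|P\|,\|\Phi\|,\|\Gamma\|$, with the following property. Let all $\sigma_i\le\sigma$. Suppose that, within every $[\tau,t]$, the times at which some age is at least $h$ have measure at most $\kappa_*+\beta(t-\tau)$, where $\beta<\omega_1/(\omega_1+\omega_2)$. Then there are $C,\mu>0$ such that (4) satisfies

$$\|x(t)\|\le Ce^{-\mu t}\big(\|x(0)\|+\|\hat x(0)\|\big)+C\big(\|w\|_\infty+\|c\|\big), \tag{8}$$

where $c=(c_1,\dots,c_N)$.

*Proof.* Let $z_i$ be the value of $x_i$ at the last refresh, with $z_i=\hat x_i(0)$ before the first one. Put $y=z-x$ and $v=\hat x-z$. By (5),

$$\|v\|^2\le2\sigma^2(\|x\|^2+\|y\|^2)+\|c\|^2.$$

Consider

$$V=x'Px+\sum_i\max\{2-\rho_i/h,\,1\}\,\|y_i\|^2 .$$

A refresh sets $y_i=0$, so it does not increase $V$. Between refreshes, $\dot x=-\dot y=\Phi x+\Gamma(y+v)+w$. Let $\chi=1$ when all ages are below $h$, and $\chi=0$ otherwise. Then

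$$\begin{aligned}\dot V&\le-\|x\|^2+2\|P\|\|x\|\,\|\Gamma(y+v)+w\|+4\|y\|\|\dot x\|-\chi\|y\|^2/h\\&\le-\tfrac12\|x\|^2+C_1(\|y\|^2+\|v\|^2+\|w\|^2)-\chi\|y\|^2/h,\end{aligned}$$

by Young's inequality, where $C_1>0$ depends only on the three norms. Choose

$$\sigma^2=\frac1{8C_1},\quad\omega_2=C_1+\frac14,\quad h=\frac1{\omega_2+1},\quad\omega_1=\min\Big\{\frac1{4\|P\|},\frac12\Big\}.$$

Apart from the term $C_1(\|w\|^2+\|c\|^2)$, we have $\dot V\le-\omega_1V$ when $\chi=1$ and $\dot V\le\omega_2V$ otherwise. The integral of these rates over $[\tau,t]$ is at most

$$(\omega_1+\omega_2)\kappa_*-\big(\omega_1-\beta(\omega_1+\omega_2)\big)(t-\tau).$$

Variation of constants gives (8). ∎

### B. Stabilization under DoS

**Theorem 1.** Let $L\ge1$, $\theta:=\theta_L(1/H_N)$ and $0<\varepsilon<\theta/2$. Let $W$ satisfy

$$L(N+1)\le\varepsilon W,\qquad N\ln(W+1)<2\varepsilon^2W/L^2. \tag{9}$$

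There is a table of length $W$ for which the following hold under Assumptions 1 and 2, with arbitrary $\eta$ and $\kappa$.

(a) In either version of the frame protocol, at most $\beta m+\beta_0$ of any $m$ consecutive frames fail, where

$$\beta=\frac{d+L\nu}{\theta-2\varepsilon},\qquad\beta_0=\frac{\kappa/\Delta+L\eta}{(\theta-2\varepsilon)W}.$$

(b) With the constants of Lemma 2, suppose that $2W\Delta\le h$ and $\sigma_i\le\sigma$ for all $i$. Then the distributed system (4) satisfies (8) whenever

$$\frac1T+\frac{L\Delta}{\tau_D}<(\theta-2\varepsilon)\frac{\omega_1}{\omega_1+\omega_2}. \tag{10}$$

*Proof.* We proceed in three steps.

*Step 1. Choice of the table.* Draw $X_0,\dots,X_{W-1}$ independently with the law of $\mathcal R$. Fix $r\in\{0,\dots,W\}^N$ with $\max_ir_i=W$. Let $S_k=\{i:k<r_i\}$ and $Y_r=\{k<W:|X_k\cap S_k|=1\}$.

Each $S_k$ is nonempty. By Lemma 1(a), the slots belong to $Y_r$ independently with probability $1/H_N$. By (3) and McDiarmid's inequality,

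$$\Pr\big(|Y_r|_L\le(\theta-\varepsilon)W\big)\le e^{-2\varepsilon^2W/L^2}.$$

There are at most $(W+1)^N$ vectors $r$. By (9), some table satisfies $|Y_r|_L>(\theta-\varepsilon)W$ for all of them.

*Step 2. Cost of a failed frame.* In a failed frame $[\tau,t[$, the pending sets are the sets $S_k$ of one such $r$. Each slot of $Y_r$ is jammed or carries a delivery, and there are at most $N$ deliveries. Hence (7) and (9) give

$$|\Xi(\tau,t)|/\Delta+L\,n(\tau,t)>(\theta-2\varepsilon)W.$$

Over $m$ consecutive frames, the left-hand sides sum to at most $\kappa/\Delta+L\eta+(d+L\nu)mW$. This proves (a).

*Step 3. Stability.* All ages are below $2W\Delta\le h$, except possibly in a frame that follows a failed one. By (a), such frames occupy at most $\beta(t-\tau)+(2\beta+\beta_0)W\Delta$ of any $[\tau,t]$. Lemma 2 now gives (b). ∎

**Remark 1.** Fix $\varepsilon<1/3$ and take $L=\lceil H_N\ln(1/\varepsilon)\rceil$. Then $\theta-2\varepsilon\ge1-3\varepsilon$, so (10) has the form (1) with $\Delta_*=O(\Delta\log N)$. The protocol needs neither detection of DoS nor agreement on a change of mode. The price is a frame of $W=O(N\log^3N)$ slots, which must fit within $h/2$. Our $\omega_1,\omega_2$ come from a different Lyapunov function than those of [1], and we do not compare their values.

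### C. Optimality among finite-memory designs

Fix a design for (6), an initial state and a disturbance. In the *cut-off run*, every packet is lost. Let $X_k$ be the set of sensors transmitting in slot $k$ of that run.

**Lemma 3.** If a DoS sequence jams every slot $k<K$ that is critical for $S$, then no packet from $S$ is delivered before slot $K$.

*Proof.* Use induction on $k$. Until it has a delivery, each subsystem in $S$ evolves as in the cut-off run. Thus the senders from $S$ in slot $k$ are exactly $X_k\cap S$. Either there are none, or there is one and it is jammed, or there are several and they collide. ∎

A design *tolerates* $(T,\tau_D)$ if the state is bounded for every initial state, every bounded disturbance, and every DoS sequence satisfying Assumptions 1 and 2 with some $\eta,\kappa$.

**Theorem 2.** Consider finite-memory designs for the benchmark (6).

(a) If $d+L\nu<\theta_L(1/H_N)$ for some $L$, then one of them tolerates $(T,\tau_D)$.

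(b) If $H_N\Delta/\tau_D\ge1$, then none tolerates $(T,\tau_D)$, even if the attacker uses only pulses.

(c) If $\Delta_*<N\Delta$, then none tolerates all pairs with $1/T+\Delta_*/\tau_D<1$.

In particular, for $T=\infty$, a tolerating finite-memory design exists if and only if $H_N\Delta/\tau_D<1$.

*Proof.* (a) Use the time-triggered protocol of Theorem 1, with $\varepsilon$ small enough that $\beta<1$. At most $\beta_0/(1-\beta)$ consecutive frames fail, so each sensor has deliveries with bounded gaps.

For $g>0$, use the predictor $\dot\xi_i=a\xi_i+u_i$ with $u_i=-(a+g)\xi_i$. It starts at zero and is reset to $x_i$ at each delivery. The error $\tilde x_i=x_i-\xi_i$ is reset to zero at deliveries, and

$$\dot{\tilde x}_i=a\tilde x_i+w_i,\qquad\dot x_i=-gx_i+(a+g)\tilde x_i+w_i. \tag{11}$$

Hence $\tilde x_i$ and $x_i$ are bounded.

(b) Let $u_i^0$ be the bounded input of the cut-off run. Take $w=0$ and $x_i(0)>\|u_i^0\|_\infty/a$. In the cut-off run, $x_i$ increases to infinity while $\hat x_i$ is constant, so the truth value of (5) is eventually constant. Each automaton then has constant input, and $(X_k)$ is eventually periodic. Let $Q>N$ be a period.

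By Lemma 1(b), some nonempty $S$ has at most $Q/H_N\le\nu Q$ critical slots per period. Place a pulse on every critical slot, including those of the transient. Assumptions 1 and 2 hold with a finite $\eta$ and $\kappa=0$. By Lemma 3, the subsystems in $S$ diverge.

(c) Use the same run and fix $N-1$ consecutive slots of the period. By Lemma 1(c), none of them is critical for some nonempty $S$. Jam the transient. In each period, cover the remaining $Q-N+1$ slots by one interval of length $(Q-N+\epsilon)\Delta$, where $0<\epsilon<\min\{1,N-\Delta_*/\Delta\}$.

The subsystems in $S$ again diverge. The attack has $\tau_D=Q\Delta$ and $1/T=(Q-N+\epsilon)/Q$, so $1/T+\Delta_*/\tau_D<1$. ∎

**Remark 2.** A periodic timetable that ignores acknowledgments gives some sensor at most a fraction $1/N$ of the slots without collision. Pulses with $\tau_D=N\Delta$ therefore defeat it. Among finite-memory designs, local acknowledgments thus multiply the tolerable pulse frequency by exactly $N/H_N$. By part (c), lowering $\Delta_*=N\Delta$ at all requires some loss in the right-hand side.

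## IV. Attacks with known bursts: a transition at $1/e$

Theorem 2 relies on the attacker choosing its burst after the design is fixed. We now reveal the burst to the designer and remove the memory restriction.

Let $\eta=b$ and $\kappa=b\Delta$, where $b\ge1$ is an integer. Consider (6) with $x(0)=0$ and $|w_i|\le1$. Let $\gamma(N,b)$ be the infimum, over all designs, of the worst-case value of $\sup_{i,t}|x_i(t)|$ over admissible attacks and disturbances. The design may depend on all the parameters. Define $G(N,b)$ by

$$\gamma(N,b)=\frac{e^{a\Delta G(N,b)}-1}{a}.$$

Thus $G$ measures the optimal gain as an equivalent number of slots in open loop.

### A. The critical curve

A *Poisson pattern* on $F$ consecutive slots assigns to each nonempty set $Z$ of these slots an independent Poisson number of users, with mean $\lambda_Z\ge0$. These users transmit exactly in the slots of $Z$. Let $Y$ be the set of slots with exactly one sender, and define

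$$\psi_L(F):=\sup_{(\lambda_Z)}\mathbb E|Y|_L,\qquad\vartheta_L:=\inf_{F\ge1}\frac{\psi_L(F)}F.$$

**Lemma 4.** We have $\vartheta_1=1/e$ and $\vartheta_2<0.671$. For every $L$, $\theta_L(1/e)\le\vartheta_L\le1-2^{-L}$.

*Proof.* Independent slots with mean one give the lower bound, by (3).

For the upper bounds, note that $|Y|_L$ counts the windows of $L$ consecutive integers that meet $Y$, and only $F+L-1$ windows can do so. It therefore suffices to bound the probability that one of $L$ sender counts $n_1,\dots,n_L$ equals one.

For $L=1$, this probability has the form $\lambda e^{-\lambda}\le1/e$.

For $L=2$, condition on the number of users common to both slots, with mean $\lambda$. With $u=\theta_2(1/e)$, the probability is at most $e^{-\lambda}(u+\lambda)\le e^{u-1}<0.671$.

In general,

$$\Pr(\text{all }n_j\text{ even})=2^{-L}\sum_{J\subseteq[L]}\mathbb E(-1)^{\sum_{j\in J}n_j}\ge2^{-L}.$$

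The inequality holds because the term $J=\emptyset$ equals one and every other term is a product of factors $1$ or $e^{-2\lambda_Z}$. ∎

The attacker will need one set $S$ that is cheap to cut off in each of order $N$ time blocks. An average over the blocks is not enough, since Assumptions 1 and 2 constrain every time window. The next two lemmas provide such a set.

**Lemma 5.** Let $X_0,\dots,X_{K-1}\subseteq[N]$, and let $m,D$ be positive integers with $mK<DN$. There are a nonempty $U\subseteq[N]$ and sets $Z_k\subseteq X_k\cap U$ such that $|Z_k|=\min\{m,|X_k\cap U|\}$ and each sensor lies in at most $D$ of the $Z_k$.

*Proof.* Choose $Z_k\subseteq X_k$ to maximize $\sum_k|Z_k|$, subject to $|Z_k|\le m$ and to each sensor being used at most $D$ times. Since $mK<DN$, some sensors are used fewer than $D$ times. Call them free.

Draw an arc $i\to k$ if $i\in X_k\setminus Z_k$, and an arc $k\to i$ if $i\in Z_k$. Let $U$ be the set of sensors reachable from free sensors, including the free sensors themselves.

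A reachable slot has $Z_k\subseteq U$. It also has $|Z_k|=m$, since otherwise reversing a simple path to it would increase $\sum_k|Z_k|$. An unreachable slot has $X_k\cap U\subseteq Z_k$. Replacing each $Z_k$ by $Z_k\cap U$ proves the claim. ∎

For linear functions, the next lemma is a discrepancy statement of the kind proved in [13]. Combining dyadic scales with the local lemma is taken from that work. To handle nonlinear functions, we apply the idea to martingale increments.

**Lemma 6.** For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $(f_j)$ be finitely many functions of finitely many independent binary variables. Suppose that variable $i$ can change $f_j$ by at most $\ell_{ji}$, where

$$\sum_i\ell_{ji}\le1\ \text{ for all }j,\qquad\sum_j\ell_{ji}\le\delta\ \text{ for all }i.$$

Then some outcome satisfies $f_j\le\mathbb Ef_j+4\varepsilon$ for all $j$.

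*Proof.* Choose an even integer $n_0\ge2/\varepsilon$ so large that $n_r:=2^rn_0$ satisfy

$$\sum_{r\ge0}(2n_r)^2e^{-\varepsilon^2n_r}\le1. \tag{12}$$

Set $\delta=\min\{\varepsilon/n_0,\varepsilon^2/4\}$.

Fix $j$, and order the variables so that their constants satisfy $\ell_1\ge\ell_2\ge\cdots$. Call the $i$-th variable negligible if $\ell_i<\max\{i,n_0\}^{-2}$. The negligible constants sum to at most $2/n_0\le\varepsilon$. Averaging $f_j$ over the negligible variables gives a function $\bar f$ with $|\bar f-f_j|\le\varepsilon$. It has the same mean and obeys the same difference bounds.

Let $M_r$ be the conditional expectation of $\bar f$ given the first $n_r$ variables. Then $|M_0-\mathbb Ef_j|\le n_0\delta\le\varepsilon$. For each $r$ such that there are more than $n_r$ variables, define

$$E_{j,r}:=\{M_{r+1}-M_r>\varepsilon n_r\ell_{n_r}\}.$$

Given the first $n_r$ variables, $M_{r+1}$ depends on at most $n_r$ further variables, each with constant at most $\ell_{n_r}$. McDiarmid's inequality gives $\Pr(E_{j,r})\le e^{-2\varepsilon^2n_r}$.

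Since $n_r\ell_{n_r}\le2\sum_{n_r/2<i\le n_r}\ell_i$, we have $\sum_rn_r\ell_{n_r}\le2$. Hence $f_j\le\mathbb Ef_j+4\varepsilon$ if no $E_{j,r}$ occurs.

It remains to avoid all these events at once. Give $E_{j,r}$ the weight $y(E_{j,r})=e^{-\varepsilon^2n_r}\le1/2$. This event is determined by at most $2n_r$ non-negligible variables, each of which has $\ell_{ji}\ge(2n_r)^{-2}$. By (12), the events involving a given variable $i$ have total weight at most

$$\sum_j\ell_{ji}\sum_r(2n_r)^2e^{-\varepsilon^2n_r}\le\delta.$$

Using $1-y\ge e^{-2y}$, the product of $1-y(E')$ over the events sharing a variable with $E_{j,r}$ is at least $e^{-4n_r\delta}\ge e^{-\varepsilon^2n_r}$. The local lemma applies. ∎

### B. Optimal disturbance gain

**Theorem 3.** Consider the benchmark (6) with $d+\nu<1$. The following hold for all $N\ge2$ and $b\ge1$, with implied constants depending only on $(d,\nu)$.

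(a) If $d+L\nu<\vartheta_L$ for some $L$, then $G(N,b)=\Theta(N+b\log N)$.

(b) If $d+L\nu>\vartheta_L$ for every $L$, then $G(N,b)=\Theta(Nb)$.

In particular, for $T\ge16$,

$$G(N,b)=\begin{cases}\Theta(N+b\log N)&\text{if }\ \dfrac1T+\dfrac{\Delta}{\tau_D}<\dfrac1e,\\[3mm]\Theta(Nb)&\text{if }\ \dfrac1e<\dfrac1T+\dfrac{\Delta}{\tau_D}<1.\end{cases} \tag{13}$$

*Proof.* We use six steps.

*Step 1. Reduction to tables.* Suppose that the time-triggered protocol never fails with some table of length $W$. Then (11) gives $|\tilde x_i|\le E:=(e^{2aW\Delta}-1)/a$ and $|x_i|\le((a+g)E+1)/g$. Letting $g\to\infty$ yields $G\le2W$.

Conversely, suppose that for every list of $K$ sets, some admissible attack jams all critical slots of some nonempty $S$. We claim that $G\ge K$. Given a design, the inputs of the cut-off run do not depend on $w$. For each $i$, one of the choices $w_i\equiv\pm1$ therefore gives $|x_i(K\Delta)|\ge(e^{aK\Delta}-1)/a$ in that run. Fix these choices and apply Lemma 3 to the resulting sets $X_k$. This proves the claim.

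Any $b$ pulses are admissible, so Lemma 1(b),(c) gives

$$G\ge\max\{N-1,\lfloor bH_N\rfloor\}. \tag{14}$$

This is the lower bound in (a).

By (7), any set $Y$ of jammed slots among $W$ consecutive slots satisfies

$$|Y|_L\le b+L(b+1)+(d+L\nu)W. \tag{15}$$

With $L=1$, it follows that any $R:=\lfloor(2b+1)/(1-d-\nu)\rfloor+1$ consecutive slots contain an unjammed one. Giving each sensor $R$ consecutive slots proves the upper bound in (b).

*Step 2. Upper bound in (a).* Choose $\varepsilon>0$ with $d+L\nu\le\vartheta_L-5\varepsilon$, and an integer $F\ge L/\varepsilon$. Choose a Poisson pattern on $F$ slots with $\mathbb E|Y|_L\ge(\vartheta_L-\varepsilon)F$. Put

$$\Lambda=\sum_Z\lambda_Z,\qquad\alpha=\min\Big\{\frac{\varepsilon}{2\Lambda},\frac12\Big\},\qquad s_*=\Big\lceil\max\Big\{\Lambda,\frac{2\Lambda^2}{\varepsilon}\Big\}\Big\rceil.$$

As in [6], the table reduces the number of pending sensors in stages. Consider a stage that starts with at most $s$ pending sensors, where $s_*\le s\le N$. It consists of $r$ chunks of $F$ slots. Independently for each chunk and sensor, assign the slot set $Z$ with probability $\lambda_Z/s$, and no slots with the remaining probability.

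Fix $S'\subseteq S$ with $|S|=s$ and $|S'|>(1-\alpha)s$. Let $Y$ be the set of slots in which $X_k\cap S$ is a single element belonging to $S'$. Let $Y_j$ be its part in chunk $j$, and let $\zeta_j\in[0,F]$ count the elements of $Y_j+\{0,\dots,L-1\}$ inside that chunk. The $\zeta_j$ are independent and $|Y|_L\ge\sum_j\zeta_j$.

In one chunk, the number of members of $S$ that receive slots is binomial with parameters $(s,\Lambda/s)$. Given this number, their slot sets are independent with probabilities $\lambda_Z/\Lambda$. By Le Cam's inequality, they follow the chosen Poisson pattern up to total variation distance $\Lambda^2/s$. Moreover, the probability that a member of $S\setminus S'$ receives slots is at most $\alpha\Lambda$. Thus

$$\mathbb E\zeta_j\ge(\vartheta_L-\varepsilon)F-L-F(\Lambda^2/s+\alpha\Lambda)\ge(\vartheta_L-3\varepsilon)F.$$

It follows that $\Pr(|Y|_L\le(\vartheta_L-4\varepsilon)rF)\le e^{-2\varepsilon^2r}$. There are at most $(2eN/s)^s$ pairs $(S,S')$. Take the least $r$ with

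$$2\varepsilon^2r>s\ln(2eN/s),\qquad\varepsilon rF\ge b+L(b+1).$$

Then some choice of the stage has $|Y|_L>(\vartheta_L-4\varepsilon)rF$ for every pair. By (15), no such $Y$ can be fully jammed.

Suppose that more than $(1-\alpha)s$ sensors remain pending after the stage. Let $S'$ be these sensors, and let $S$ be a set of size $s$ containing all those pending at its start. Then every slot of $Y$ was jammed, a contradiction.

Start from $s=N$ and replace $s$ by $\lfloor(1-\alpha)s\rfloor$ until $s<s_*$. There are $O(\log N)$ stages, each of length $O(b+s\ln(2eN/s))$. The function $s\ln(2eN/s)$ is increasing for $0<s\le N$, and $s\le(1-\alpha)^jN$ at stage $j$. The total length is therefore $O(N+b\log N)$.

Fewer than $s_*$ sensors now remain. Given $i\in S$ with $|S|<s_*$, a uniformly random $X\subseteq[N]$ has $X\cap S=\{i\}$ with probability at least $2^{-s_*}$. There are at most $N^{s_*}$ pairs $(i,S)$. Hence some list of $\lceil2^{s_*}s_*\ln N\rceil+1$ sets serves all pairs. Append this list with each set repeated $R$ times in a row. The resulting table never fails and has length $O(N+b\log N)$, which proves (a).

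*Step 3. Preparation of the lower bound in (b).* Put $L_0=\lceil2/\nu\rceil$. Choose $\varepsilon>0$ such that $d+L\nu\ge\vartheta_L+6\varepsilon$ for all $L\le L_0$. For these $L$, choose $F_L$ with $\psi_L(F_L)\le(\vartheta_L+\varepsilon)F_L$, and put $F=\max_LF_L$. Choose an integer $m$ such that

$$L_0F\big(m^{-1/3}+e^{-m^{1/3}}\big)\le\varepsilon. \tag{16}$$

Let $\delta$ be given by Lemma 6 with $\varepsilon/(4L_0m)$ in place of $\varepsilon$, and set $\delta'=\min\{\delta,\varepsilon\}/L_0$. All these constants depend only on $(d,\nu)$.

By (14), $G=\Omega(Nb)$ whenever $N$ or $b$ is bounded. We may therefore assume that both exceed suitable constants. Define

$$B=\lfloor b/2\rfloor,\qquad D=\lfloor\delta'B\rfloor,\qquad M=\lfloor\delta'N/(3m)\rfloor,\qquad K=MB.$$

Then $K=\Omega(Nb)$ and $mK<DN$.

Let $X_0,\dots,X_{K-1}$ be arbitrary, and take $U$ and $Z_k$ from Lemma 5. For $S\subseteq U$, call slot $k$ *exposed* if $|S\cap Z_k|=1$, or if $|Z_k|=m$ and $S\cap Z_k=\emptyset$. Every slot critical for $S$ is exposed. Divide the slots into $M$ blocks of length $B$, and let $Y_j(S)$ be the set of exposed slots in block $j$.

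*Step 4. Choice of the victims.* Give each sensor in $U$ an independent Poisson number of tokens, with mean $\lambda=m^{-2/3}$. Let $S$ consist of the sensors with at least one token.

Fix $L\le L_0$ and a chunk of at most $F_L$ consecutive slots. Regard a token of sensor $i$ as a user who transmits in the slots $k$ with $i\in Z_k$. This is a Poisson pattern. Except with probability at most $F(m\lambda^2+e^{-m\lambda})$, two things hold in the chunk: no sensor in any $Z_k$ has two or more tokens, and every $Z_k$ of size $m$ contains a token. In that case each exposed slot has exactly one user.

In any case, the exposed slots of the chunk have $|\cdot|_L$ at most $L_0F_L$. By (16), the expectation of this quantity is at most

$$\psi_L(F_L)+\varepsilon F_L\le(\vartheta_L+2\varepsilon)F_L.$$

Summing over the chunks of a block gives, for $B$ large enough,

$$\mathbb E|Y_j(S)|_L\le(\vartheta_L+2\varepsilon)(B+F)\le(\vartheta_L+3\varepsilon)B.$$

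Apply Lemma 6 to the functions $|Y_j(S)|_L/(L_0mB)$, indexed by $j\le M$ and $L\le L_0$. The variables are the indicators of $i\in S$. Sensor $i$ can change the function with index $(j,L)$ by at most

$$\frac{|\{k\text{ in block }j:\ i\in Z_k\}|}{mB}.$$

These constants sum to at most $1$ over $i$, and to at most $L_0D/(mB)\le\delta$ over $(j,L)$. Hence some $S$ has $|Y_j(S)|_L\le(\vartheta_L+4\varepsilon)B$ for all $j$ and $L\le L_0$.

If this $S$ is empty, add any one sensor of $U$. This changes each $|Y_j(S)|_L$ by at most $L_0D\le\varepsilon B$. We obtain a nonempty $S$ with

$$|Y_j(S)|_L\le(\vartheta_L+5\varepsilon)B\le(d+L\nu-\varepsilon)B,\qquad j\le M,\quad L\le L_0. \tag{17}$$

*Step 5. Construction of the attack.* Let $q=\lfloor\nu B\rfloor$. If $|Y_j(S)|\le q$, cover this set by pulses. Otherwise, cut it at its $q-1$ largest finite gaps, which produces $q$ clusters. Let $L$ be the largest uncut gap. Then $(q-1)L\le B$, so $L\le L_0$ once $B\ge4/\nu$.

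By (2) and (17), the sum of the spans of the clusters is

$$|Y_j(S)|_L-qL\le(d-\varepsilon)B+L_0\le dB-1,$$

for $B$ large enough. Cover each cluster by a DoS interval that starts at its first slot and ends $\Delta/(2q)$ after its last.

Each block now contains at most $\nu B$ intervals, of total length at most $dB\Delta$. Any $[\tau,t]$ meets at most $(t-\tau)/(B\Delta)+2$ blocks. Therefore

$$n(\tau,t)\le2\nu B+\frac{t-\tau}{\tau_D},\qquad|\Xi(\tau,t)|\le2dB\Delta+\frac{t-\tau}T.$$

Since $2B\le b$ and $d,\nu<1$, the attack is admissible. It jams every slot critical for $S$. By Step 1, $G\ge K=\Omega(Nb)$, which proves (b).

*Step 6. The case $T\ge16$.* If $d+\nu<1/e$, apply (a) with $L=1$. If $d+\nu>1/e$, then

$$d+L\nu>\frac Le-\frac{L-1}{16}.$$

The right-hand side equals $1/e$ for $L=1$. It exceeds $0.673$ for $L=2$, $0.97$ for $L=3$, and $1$ for $L\ge4$. By Lemma 4, (b) applies. ∎

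**Remark 3.** The constant $1/e$ is not a throughput limit here. The sensors have identities and a common clock, so they can use every slot without collision. What they lack is knowledge of which sensors are still waiting. Above the critical curve, no deterministic use of acknowledgments, measurements or memory improves on the order of $G$ achieved by Round-robin with repeated turns.

## V. Examples

Both examples concern the benchmark (6), and the numbers are computed from the formulas above.

### A. Example 1

Let $N=2$, so that $H_2=3/2$. Round-robin is defeated by one pulse every two slots. In the cycle $\{1\},\{2\},\{1,2\}$, each of the three nonempty pending sets has two critical slots out of three. The shared slot is wasted while both sensors are pending, and becomes useful as soon as one is acknowledged. By Theorem 2, the exact threshold for finite-memory designs is $2/3$ of a pulse per slot.

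### B. Example 2

Let $N=100$, so that $H_N\approx5.187$. Under pulse attacks, Round-robin fails at $\tau_D=100\Delta$, whereas the frame protocol tolerates $\tau_D=5.2\Delta$.

Now take $T=2.5$, the value used in the simulations of [1]. Round-robin fails at $\tau_D=160\Delta$. Indeed, in every eight rounds the attacker can cover the slots of sensor 1 with two pulses and three intervals of length $101\Delta$. On the other hand,

$$\theta_6(1/H_{100})>0.723>0.4+6/19,$$

so Theorem 2(a) provides a design that tolerates $\tau_D=19\Delta$. These figures concern stability only. Close to the threshold, the frames required by (9) are very long.

## VI. Conclusions

For deterministic sensors with local acknowledgments, we have determined how far the Round-robin factor $N$ can be reduced on the uncoupled benchmark. With finite memory and pulse attacks of arbitrary burst, the exact factor is $H_N$. With a known burst and unrestricted memory, the logarithm of the optimal gain jumps from order $N+b\log N$ to order $Nb$ across the curve $d=\max_L(\vartheta_L-L\nu)$.

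Several questions remain open. We have not determined the order of $G$ on the curve itself, nor the values of $\vartheta_L$ for $L\ge2$. For $T<16$, the curve is therefore located explicitly only through the bounds of Lemma 4. Our tables come from the probabilistic method, and short explicit ones would be useful. Finally, the lower bounds do not cover sensors that overhear each other, use secret randomness, or signal through the physical coupling.
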